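\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\Xs}{X_\star}
\newcommand{\Ys}{Y_\star}
\newcommand{\hK}{\widehat K}
\newcommand{\hY}{\widehat Y}
\newcommand{\smin}{\sigma_{\min}(X_\star)}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
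\newcommand{\ns}[1]{\|#1\|_2}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Scaled gradient descent with sub-Gaussian measurements]{Scaled Gradient Descent with Sub-Gaussian Measurements Has Sampling Complexity of Order $nr^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Scaled gradient descent (ScaledGD) is a preconditioned method for recovering a rank-$r$ matrix from linear measurements. Li and Huang recently proved that, with spectral initialization, it needs only $O(nr\kappa^2)$ Gaussian measurements, where $n$ is the larger dimension and $\kappa$ is the condition number. For convex methods, the Gaussian sample complexity carries over to every isotropic sub-Gaussian design. We show that for ScaledGD it does not, and we determine the loss: the worst-case sample complexity over these designs is $\Theta(nr\kappa^2+nr^{3/2}\kappa)$. The lower bound holds for every fixed step size in $(0,1/2]$, includes $\kappa=1$, and uses a mixture of at most five centered Gaussian distributions. It concerns exact recovery, with no limit on the number of iterations. In our example the restricted isometry constant and the operator norm error of the initialization can both be arbitrarily small. With high probability the iterates nevertheless leave the target after a bounded number of steps and follow a chaotic orbit forever. The matching upper bound improves the $O(nr^2\kappa^2)$ guarantee previously available for these designs.
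\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
In low-rank matrix recovery one observes $y=\cA(\Xs)\in\R^m$, where $\Xs\in\R^{n_1\times n_2}$ has rank $r$ and
\[
[\cA(X)]_i:=\frac1{\sqrt m}\ip{A_i,X},\qquad i=1,\dots,m.
\]
We assume $n:=n_1\ge n_2$. The matrices $A_i$ are independent copies of a random matrix $A$, whose distribution is called the design. Factorized methods estimate $\Xs$ by solving
\begin{equation}\label{eq:loss}
\min_{L\in\R^{n_1\times r},\,R\in\R^{n_2\times r}}\ \frac12\ns{\cA(LR^\top)-y}^2 .
\end{equation}
Most guarantees in this area are stated for the standard Gaussian design, and their proofs apply to the following larger class.

\begin{definition}
A design is isotropic and $\psi$-sub-Gaussian if, for all $Z\in\R^{n_1\times n_2}$,
\[
\E\ip{A,Z}^2=\nf Z^2\qquad\text{and}\qquad \E\exp\ip{A,Z}\le\exp(\psi^2\nf Z^2/2).
\]
\end{definition}

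For every such design, $O(nr)$ measurements give the restricted isometry property (RIP), and hence exact recovery by nuclear norm minimization \cite{RFP,CP} or singular value projection \cite{JMD}. Using the RIP, Tong, Ma and Chi \cite{TMC} showed that spectrally initialized scaled gradient descent (ScaledGD) solves \eqref{eq:loss} from $O(nr^2\kappa^2)$ measurements, at a rate independent of the condition number $\kappa$ of $\Xs$. Li and Huang \cite{LH} reduced the sample size to $O(nr\kappa^2)$, which is optimal in $n$ and $r$. Their proof uses the independence of orthogonal components of a Gaussian matrix. This raises the following question:

\smallskip
{\em Does ScaledGD keep its optimal sampling complexity for isotropic sub-Gaussian designs? If not, how many measurements does it need?}

\subsection{Related work}
St\"oger and Zhu \cite{SZ} obtained a sample size linear in the rank for spectrally initialized gradient descent, with a positive semidefinite target. Their virtual sequence technique was adapted to Riemannian gradient descent by Cai, Wu and Xia \cite{CWX}, to ScaledGD in \cite{LH}, and to the Riemannian Gauss--Newton method by Wu, Cai, Xu and Yang \cite{WCXY}. All four results assume Gaussian measurements. Each controls $\cA^*\cA-\cI$ along the trajectory more sharply than the RIP allows. St\"oger and Zhu also showed that this sharper estimate cannot hold uniformly over low-rank matrices. That result excludes a method of proof, but leaves open whether an algorithm ever meets the bad matrices.

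On the side of lower bounds, Cai, Lu and You \cite[Theorem 3.4]{CLY} proved for matrix completion that the ordinary spectral estimator needs a factor $\kappa^2$ in the sample size to be close to the target. The elementary part of our lower bound, the term $nr\kappa^2$, comes from the same weakness of spectral initialization. The term $nr^{3/2}\kappa$ arises when the initialization is accurate.

Mixtures with unequal covariances are a known source of non-universality, both for sample covariance spectra \cite{EK} and for generalized linear estimation \cite{PKLS}. We also use two ideas from dynamics. The first is that maps of Boole type preserve a Cauchy law \cite{Letac}. The second is that a chaotic invariant set which attracts transversally on average can attract a set of positive measure \cite{AYYK,PS}. Our maps have poles and we need bounds uniform in the dimension, so we prove the required statement directly.

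\begin{table}[t]
\centering
\caption{Sample complexity of ScaledGD with spectral initialization.}\label{tab}
\begin{tabular}{c|c|c|c}
\textbf{Reference}&\textbf{Designs}&\textbf{Sufficient}&\textbf{Necessary}\\ \hline
\cite{TMC}&isotropic sub-Gaussian&$nr^2\kappa^2$&--\\ \hline
\cite{LH}&standard Gaussian&$nr\kappa^2$&--\\ \hline
this paper&isotropic sub-Gaussian&$nr\kappa^2+nr^{3/2}\kappa$&$nr\kappa^2+nr^{3/2}\kappa$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}
We determine the worst-case sample complexity in all three parameters $n,r,\kappa$, without logarithmic gaps; see Table~\ref{tab}. The main contribution is the lower bound. It shows that the theorem of \cite{LH} is false for general isotropic sub-Gaussian designs, even if its rate of convergence is dropped. It also separates ScaledGD from nuclear norm minimization by a factor $\sqrt r$ on perfectly conditioned matrices. To our knowledge, no lower bound superlinear in $r$ was known for this algorithm with a fixed target and a sub-Gaussian design. A short argument without virtual sequences gives the matching upper bound.

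\subsection{Notations}
The operator and Frobenius norms are $\ns\cdot$ and $\nf\cdot$, and $|\cdot|$ is the Euclidean norm of a short vector. The smallest nonzero singular value of $\Xs$ is $\smin$, and $\kappa=\ns\Xs/\smin$. We write $X^+$ for the pseudoinverse, $E_{11}=e_1e_1^\top$, and $U\otimes V$ for the operator $Z\mapsto\ip{V,Z}U$. With $\mu$ the step size, we set
\[
\nu:=1-\mu,\qquad \cH:=\cA^*\cA-\cI=\frac1m\sum_{i=1}^mA_i\otimes A_i-\cI .
\]
Some parameters will take complex values. Transposes and $\ip{\cdot,\cdot}$ are then extended without conjugation, while norms remain the Hermitian ones.

\subsection{Organization}
Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:main} states the two theorems. Section~\ref{sec:proof} constructs the design, states four lemmas and proves the theorems. Section~\ref{sec:disc} discusses what remains open. The lemmas are proved in Appendix~\ref{app:A}, and standard tools are collected in Appendix~\ref{app:B}.

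\section{Scaled Gradient Descent}\label{sec:alg}
We study the algorithm of \cite{TMC,LH} without modification. Let $X_0=V\Sigma W^\top$ be the top-$r$ singular value decomposition of $\cA^*(y)=\Xs+\cH\Xs$. Put $L_0=V\Sigma^{1/2}$ and $R_0=W\Sigma^{1/2}$. With $X_t=L_tR_t^\top$ and $M_t=\cA^*\cA(\Xs-X_t)$, the updates are
\[
L_{t+1}=L_t+\mu M_tR_t(R_t^\top R_t)^{-1},\qquad
R_{t+1}=R_t+\mu M_t^\top L_t(L_t^\top L_t)^{-1}.
\]
The step is defined exactly when $X_t$ has rank $r$. Multiplying the two updates gives
\begin{equation}\label{eq:prod}
X_{t+1}=(X_t+\mu M_t)\,X_t^+\,(X_t+\mu M_t).
\end{equation}
In particular, $X_{t+1}$ does not depend on how $X_t$ is factorized.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:lower}
For every $\mu\in(0,1/2]$ and $\varepsilon\in(0,1)$ there are constants $c>0$ and $n_0,\tau\in\mathbb N$ with the following property. Let $n\ge n_0$, $2\le r\le\min\{n/4,\,n_2-2\}$, $\kappa\ge1$ and
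\[
n\le m\le c\,\big(nr\kappa^2+nr^{3/2}\kappa\big).
\]
Then there are a matrix $\Xs$ of rank $r$ and condition number $\kappa$, and an isotropic $3$-sub-Gaussian design, such that with probability at least $1-\varepsilon$, ScaledGD with step size $\mu$ satisfies
\begin{equation}\label{eq:fail}
\ns{X_t-\Xs}\ge\smin\qquad\text{for every $t\ge\tau$ at which $X_t$ is defined.}
\end{equation}
The design is a mixture of at most five centered Gaussian distributions. If $m\ge nr\kappa^2/100$, then on the same event all iterates are defined and $\ns{X_0-\Xs}\le\varepsilon\,\smin$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let the design be isotropic and $\psi$-sub-Gaussian, let $\Xs$ have rank $r$ and condition number $\kappa$, and let $\mu\in(0,1/2]$. There is a constant $C$, depending only on $\psi$, such that if $m\ge C(nr\kappa^2+nr^{3/2}\kappa)$, then with probability at least $1-2e^{-n}$ all iterates are defined and
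\[
\ns{X_t-\Xs}\le\frac1{100}\Big(1-\frac\mu2\Big)^t\smin\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{remark}\normalfont
The target in Theorem~\ref{thm:lower} is fixed before the measurements are drawn. The range of $\mu$ contains both the step sizes $\mu\le1/32$ analyzed in \cite{LH} and the value $1/2$ used in the experiments there. For $\kappa=1$ and $m\asymp nr^{3/2}$, Lemma~\ref{lem:rip} gives an RIP constant and a relative initial error that are both $O(r^{-1/4})$. Thus no fixed bounds on these two quantities imply convergence of ScaledGD.
\end{remark}

\section{Proof of the main result}\label{sec:proof}
In the proof of Theorem~\ref{thm:lower} and its lemmas, unnamed constants $C,c>0$ depend only on $\mu$.

\subsection{The main idea of the proof}
A step of ScaledGD differs from its population version through $\cH(X_t-\Xs)$. At $t=0$, Lemma~\ref{lem:rip} gives
\begin{equation}\label{eq:idea}
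\ns{\cH(X_0-\Xs)}\lesssim\sqrt{\frac{nr}m}\,\nf{X_0-\Xs}\lesssim\frac{nr^{3/2}\kappa}m\,\smin .
\end{equation}
This explains Theorem~\ref{thm:upper}. For Gaussian designs, virtual sequences show that \eqref{eq:idea} loses a factor $\sqrt r$. For the lower bound we must attain \eqref{eq:idea}, and then turn a perturbation that decays geometrically into a permanent failure. There are three steps.
\begin{itemize}
\item[(i)] We let the variance of a large block of $A$ and the correlation of two other coordinates depend on the same random sign. The design remains isotropic, but $\cH$ maps the initial error in the large block to a prescribed matrix $K$ in a $3\times3$ block (Subsection~\ref{sub:design}).
\item[(ii)] We choose $K$ so that the $3\times3$ block, which starts at its target $E_{11}$, is close to a \emph{negative} multiple of $E_{11}$ when the perturbation has died out (Subsection~\ref{sub:flip}).
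\item[(iii)] On the matrices $-\xi^2E_{11}$, the population iteration is the chaotic map $\xi\mapsto\nu\xi-\mu/\xi$. For $\mu=1/2$ this is Newton's method for $\xi^2+1=0$. We show that most orbits near this set remain near it forever (Subsection~\ref{sub:trap}).
\end{itemize}

\subsection{The design}\label{sub:design}
Let $\cS$ be the space of $3\times3$ matrices with zero $(1,1)$ entry, and fix a nonzero $K\in\cS$. Call a sequence of tuples $(n_1,n_2,r,\kappa,m)$ \emph{admissible} if
\[
2\le r\le\min\{n/4,n_2-2\},\qquad\kappa\ge1,\qquad nr\kappa^2/100\le m=o(nr^{3/2}\kappa).
\]
Along such a sequence $r,n,m\to\infty$. Define
\[
s=\min\Big\{r-2,\Big\lfloor\Big(\frac{2\nf Km}\kappa\Big)^{2/5}\Big\rfloor\Big\},\qquad
\ell=\Big\lceil\frac{2\nf Km}{\kappa s^{3/2}}\Big\rceil,\qquad
F=\kappa\sqrt s,\qquad\delta=\sqrt{\frac{s\ell}m}.
\]
Then
\begin{equation}\label{eq:scales}
s\to\infty,\qquad s\le\ell=o(n),\qquad\delta^2F\to2\nf K,\qquad\kappa\delta\to0,\qquad F^2/m\to0 .
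\end{equation}
Indeed, $m/\kappa\to\infty$ gives $s\to\infty$, and $s^{5/2}\le2\nf Km/\kappa$ gives $\ell\ge s$. If $s=r-2$, admissibility gives $\ell=o(n)$. Otherwise $\ell\sim s=o((nr^{3/2})^{2/5})=o(n)$. The limit of $\delta^2F$ follows from the definition of $\ell$. Finally, $\kappa^2\delta^2\le100\ell/n$ and $F^2/m\le100/n$.

Put $k=r-1-s\ge1$. We consider block diagonal matrices $\diag(S,Y,xI_k)$, padded with zeros to size $n_1\times n_2$, where $S$ is $3\times3$ and $Y$ is $(s+\ell)\times s$. The target is
\[
\Xs=\diag(E_{11},\Ys,\kappa I_k),\qquad\Ys=\kappa\begin{pmatrix}I_s\\0\end{pmatrix}.
\]
It has rank $r$, condition number $\kappa$ and $\smin=1$. We identify each block with its embedding in $\R^{n_1\times n_2}$. Let $\cC$ and $\cB$ be the spaces of matrices supported on the top $s$ rows and on the bottom $\ell$ rows of the $Y$-block. Their orthogonal projections are $\cP_\cC$ and $\cP_\cB$. Split $\R^{n_1\times n_2}$ orthogonally into
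\[
\cV_1=\R E_{11},\qquad\cV_2=\R I_k,\qquad\cV_3=\cS\oplus\cC\oplus\cB,\qquad\cV_4=(\cV_1\oplus\cV_2\oplus\cV_3)^\perp .
\]
For $Z\in\cV_3$, write $Z^S$ and $Z^Y$ for its components in $\cS$ and $\cC\oplus\cB$.

Let $\hK=K/\nf K$ and $\hY=\Ys/F$. For $\gamma\in[-1/2,1/2]$, define operators $\cT_\pm$ on $\cV_3$ by
\[
\cT_\pm\hK=\sqrt{1-\gamma^2}\,\hK,\qquad\cT_\pm\hY=\hY\pm\gamma\hK,\qquad\cT_\pm Z=\sqrt{1\mp1/2}\,Z\quad(Z\in\cB),
\]
and as the identity on the orthogonal complement of these directions. Then
\[
\cT_\pm\cT_\pm^\top=\cI\pm\cQ,\qquad\cQ:=\gamma(\hK\otimes\hY+\hY\otimes\hK)-\tfrac12\cP_\cB .
\]
To sample $A$, draw $J$ uniformly from $\{1,2,3,4\}$, an independent uniform sign, and a standard Gaussian element $\Xi$ of $\cV_J$. Set
\begin{equation}\label{eq:design}
A=2\,\Xi\quad\text{if }J\ne3,\qquad A=2\,\cT_\pm\Xi\quad\text{if }J=3 .
\end{equation}
This mixture of five Gaussians is isotropic. Every component has covariance at most $6\cI$, so it is $3$-sub-Gaussian.

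Each $A_i$ lies in one of the spaces $\cV_J$, so $\cA^*\cA$ preserves all four. On $\cV_1$ and $\cV_2$ it acts by scalars $h$ and $h'$, which do not depend on $\gamma$. We use the same random draws for all $\gamma$. The restriction of $\cH$ to $\cV_3$ is then a quadratic polynomial in $\gamma$ and $\sqrt{1-\gamma^2}$, and we extend it to complex $|\gamma|\le1/2$.

\begin{lemma}\label{lem:bias}
Along an admissible sequence there are events $\cE$ of probability $1-o(1)$ on which $h,h'=1+o(1/F)$ and the following hold uniformly over complex $|\gamma|\le1/2$, with an absolute constant $C$.
\begin{itemize}
\item[(i)] $\nf{\cH Z}\le C\delta\nf Z$ for all $Z$ in the complexification of $\cV_3$.
\item[(ii)] $\ns{(\cH\hY)^Y}\le C\delta/\sqrt s$, and $\ns{(\cH\cP\cH\hY)^Y}\le C\delta^2/\sqrt s$ for $\cP\in\{\cP_\cB,\cP_\cC\}$.
\item[(iii)] $(\cH\hY)^S=o(1/F)$, $(\cH\cP_\cC\cH\hY)^S=o(\delta^2)$, and $(\cH\cP_\cB\cH\hY)^S=-2\gamma\delta^2\hK+o(\delta^2)$.
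\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:bias}.\end{proof}

We now describe the iterates on $\cE$, far enough along the sequence. The matrix $\cA^*(y)$ is block diagonal, with blocks
\[
hE_{11}+F(\cH\hY)^S=E_{11}+o(1),\qquad\Ys+F(\cH\hY)^Y,\qquad h'\kappa I_k .
\]
It is within $o(1)$ of $\Xs$ in operator norm, since $\ns{F(\cH\hY)^Y}\le C\kappa\delta$. Its rank-$r$ truncation therefore keeps the last two blocks and replaces the first by its best rank-one approximation $u_0v_0^\top$, where $u_0,v_0=e_1+o(1)$. In particular,
\begin{equation}\label{eq:init}
\ns{X_0-\Xs}=o(1).
\end{equation}
The balanced factors $u_0,v_0$ are real analytic functions of the first block near $E_{11}$. For complex $\gamma$ we use their holomorphic extensions.

By \eqref{eq:prod}, the iterates keep the form $X_t=\diag(S_t,\Ys+\Delta_t,x_tI_k)$ with $S_t=u_tv_t^\top$. The scalar obeys $x_{t+1}=((1-\mu h')x_t+\mu h'\kappa)^2/x_t$. It stays positive and plays no further role. For the other blocks, drop the index $t$, mark the next iterate by a prime, and put
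\[
S^\circ=S-S_{11}E_{11},\qquad G=\cH(S^\circ+\Delta),\qquad Y=\Ys+\Delta .
\]
The iteration is
\begin{equation}\label{eq:block}
\begin{gathered}
M^S=h(1-S_{11})E_{11}-S^\circ-G^S,\qquad u'=u+\mu\frac{M^Sv}{v^\top v},\qquad v'=v+\mu\frac{(M^S)^\top u}{u^\top u},\\
M^Y=-\Delta-G^Y,\qquad Y'=(Y+\mu M^Y)(Y^\top Y)^{-1}Y^\top(Y+\mu M^Y).
\end{gathered}
\end{equation}
These formulas also define the iterates for complex $\gamma$.

Let $\cL=(1-2\mu)\cP_\cC+\nu\cP_\cB$. This operator rescales rows, so it contracts both matrix norms by the factor $\nu$. If $\ns\Delta,\ns{G^Y}\le\kappa/10$, then in either norm
\begin{equation}\label{eq:tall}
\|\Delta'-\cL\Delta\|\le C\|G^Y\|+C\ns\Delta\|\Delta\|/\kappa .
\end{equation}
To see this, write $Y^+=(Y^\top Y)^{-1}Y^\top$ and expand $Y'=Y+\mu M^Y+\mu YY^+M^Y+\mu^2M^YY^+M^Y$. Then use $\ns{Y^+}\le C/\kappa$ and $\ns{YY^+-\Ys\Ys^+}\le C\ns\Delta/\kappa$.

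Over a bounded time interval, the small block follows the deterministic \emph{model recursion}
\begin{equation}\label{eq:model}
\bar u_{t+1}=\nu\bar u_t+\mu\frac{T_t\bar v_t}{\bar v_t^\top\bar v_t},\qquad
\bar v_{t+1}=\nu\bar v_t+\mu\frac{T_t^\top\bar u_t}{\bar u_t^\top\bar u_t},\qquad T_t=E_{11}+\nu^t\chi K,
\end{equation}
where $\bar u_0=\bar v_0=e_1$ and $\chi=4\gamma$. Put $\bar S_t=\bar u_t\bar v_t^\top$.

\begin{lemma}\label{lem:finite}
Fix $K$, $\tau$, and a compact set of complex numbers $|\chi|\le2$ on which \eqref{eq:model} is defined up to time $\tau$. On $\cE$, far enough along an admissible sequence, \eqref{eq:block} is defined up to time $\tau$ and is holomorphic in $\chi$. Uniformly on the compact set,
\[
S_\tau=\bar S_\tau+o(1),\qquad\ns{\Delta_\tau}=o(\kappa),\qquad\delta\nf{\Delta_\tau}\le C\nu^\tau\nf K+o(1).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:finite}.\end{proof}

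\subsection{Reversing the sign}\label{sub:flip}
The restriction $K_{11}=0$ lets us measure $E_{11}$ separately from everything else. This is what makes the negative multiples of $E_{11}$ an invariant set. It also prevents us from pushing $S_{11}$ down directly. The next lemma shows that the sign can still be reversed.

\begin{lemma}\label{lem:flip}
There are $\xi_\star>0$ and, for all large even $j$, nonzero real matrices $K_j\in\cS$ and integers $\tau_j$ with the following property. The recursion \eqref{eq:model} with $K=K_j$ and $\chi=e^{\zeta/j}$ is defined up to time $\tau_j$ for all complex $|\zeta|\le1$. As $j\to\infty$, uniformly in $\zeta$,
\[
\bar S_{\tau_j}\to-\xi_\star^2e^{-2\zeta}E_{11}\qquad\text{and}\qquad\nu^{\tau_j}\nf{K_j}\to0 .
\]
All these objects depend only on $\mu$ and $j$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:flip}.\end{proof}

\subsection{The chaotic trap}\label{sub:trap}
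When $S_{11}=-\xi^2\ne0$, we can rescale the factors of $S$ so that
\[
u=(\xi,p),\qquad v=(-\xi,q),\qquad p,q\in\mathbb C^2 .
\]
Given $\eta>0$, we measure the distance from the invariant set $\{p=q=0,\ \Delta=0\}$ by
\begin{equation}\label{eq:d}
d=|p|+|q|+\frac{\ns\Delta}\kappa+\frac{\delta\nf\Delta}\eta .
\end{equation}

\begin{lemma}\label{lem:trap}
Let $\eta>0$ be sufficiently small in terms of $\mu$. Fix $h\in[1/2,3/2]$ and $\delta\le\eta$. Let $\Omega\subset\mathbb C$ be an open disc with real center and radius at most $1$. Suppose that $\cH|_{\cV_3}$ and an initial state $(\xi,p,q,\Delta)$ depend holomorphically on $z\in\Omega$ and are real for real $z$. Suppose also that, throughout $\Omega$, Lemma~\ref{lem:bias}(i) holds and
\[
\xi=\tan z,\qquad d\le\eta^3 .
\]
Then for all real $z\in\Omega$ outside a set of measure at most $C\sqrt\eta$, the iteration \eqref{eq:block} started from this state is defined forever and has $S_{11}<0$ at every step.
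\end{lemma}
\begin{proof}See Appendix~\ref{pf:trap}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Case 1: $m\ge nr\kappa^2/100$.} We will choose $\tau$ in terms of $\mu$ and $\varepsilon$, and prove the conclusion far enough along every admissible sequence. This suffices. If no constant $c$ worked, counterexamples with $c\to0$ would satisfy $m\le100cm+cnr^{3/2}\kappa$ and so would form an admissible sequence.

The function $\theta_\infty(\zeta)=\arctan(\xi_\star e^{-\zeta})$ has nonzero derivative at $0$. Fix a disc $D$ about $0$ such that $\theta_\infty$ is univalent near $\overline D\subset\{|\zeta|<1\}$. Fix a disc $\Omega$ about $\theta_\infty(0)$ of radius at most $1$ with $\overline\Omega\subset\theta_\infty(D)$. Let $I=\theta_\infty^{-1}(\Omega\cap\R)$. These sets depend only on $\mu$.

Let $\eta$ be small. Choose $j$ large in Lemma~\ref{lem:flip}, put $K=K_j$ and $\tau=\tau_j$, and use the design \eqref{eq:design} with $\gamma=e^{\zeta/j}/4$. By Lemmas~\ref{lem:finite} and~\ref{lem:flip}, on $\cE$ and far enough along the sequence,
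\[
\nf{S_\tau+\xi_\star^2e^{-2\zeta}E_{11}}+\ns{\Delta_\tau}/\kappa+\delta\nf{\Delta_\tau}\le\eta^5\qquad(|\zeta|\le1).
\]
At time $\tau$ we therefore have $d\le\eta^3$. Moreover, $\theta(\zeta)=\arctan\sqrt{-(S_\tau)_{11}}$ is within $C\eta^5$ of $\theta_\infty$ on $\overline D$. By Rouch\'e's theorem, $\theta$ has a holomorphic inverse on a fixed neighborhood of $\overline\Omega$. This inverse is real on the real axis and within $C\eta^5$ of $\theta_\infty^{-1}$. By Cauchy's estimate its derivative is at most $C$ on $\Omega$.

Apply Lemma~\ref{lem:trap} with $z=\theta(\zeta)$. For every outcome in $\cE$, and for all $\zeta\in I$ outside a set of measure $C\sqrt\eta$, all iterates are defined and $(X_t)_{11}<0$ for $t\ge\tau$. By Fubini's theorem there is a deterministic $\zeta\in I$ for which this happens, together with $\cE$, with probability at least $(1-C\sqrt\eta)\,\mathbb P(\cE)$. This eventually exceeds $1-\varepsilon$ if $\eta$ was chosen small enough. Since $(\Xs)_{11}=1=\smin$, we obtain \eqref{eq:fail}. The bound on $X_0$ is \eqref{eq:init}.

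\smallskip
\emph{Case 2: $n\le m<nr\kappa^2/100$.} Take $\Xs=\diag(1,\kappa I_{r-1})$, padded with zeros. Partition the entries into three sets: the entry $(1,1)$, the lower right $(n_1-1)\times(n_2-1)$ block, and the rest. Choose one set uniformly, and let $A$ have independent $\mathcal N(0,3)$ entries on it and zeros elsewhere. This design is isotropic and $3$-sub-Gaussian, and $\cA^*\cA$ preserves the three supports.

Thus $\cA^*(y)=\diag(h,Z)$ for a scalar $h\ge0$. Condition on the chosen sets and on $y$. The last $n-r$ rows of $Z$ then have independent centered Gaussian entries of variance
\[
w^2=\frac3{m^2}\sum_i\ip{A_i,\Xs}^2,
\]
where the sum runs over samples supported on the second set. By the law of large numbers, $h\le2$ and $w^2\ge3(r-1)\kappa^2/(2m)$ with probability tending to one as $n\to\infty$, uniformly in the other parameters. Apply Lemma~\ref{lem:rm}(ii) to an $(n-r)\times r$ submatrix and use $r\le n/4$. With probability tending to one,
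\[
\sigma_r(Z)^2\ge\frac{nw^2}{16}\ge\frac{3nr\kappa^2}{64m}>4\ge h^2 .
\]
The first row and column of $X_0$ are then zero. By \eqref{eq:prod} and induction, every $M_t$ is block diagonal and every $X_t$ has zero first row and column. This proves \eqref{eq:fail}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Work on the event of Lemma~\ref{lem:rip}. Write $\sigma=\smin$ and, in this proof only, $\Delta=X-\Xs$. Let $P_\star,Q_\star$ project onto the column and row spaces of $\Xs$. As in \cite{SZ,LH}, we track the parts of the error that meet these spaces. For either matrix norm put
\[
N(\Delta)=\|P_\star\Delta Q_\star\|+\|P_\star\Delta(I-Q_\star)\|+\|(I-P_\star)\Delta Q_\star\|\le3\|\Delta\|,
\]
and denote the two versions by $N_2$ and $N_{\mathrm F}$. Suppose $X$ has rank at most $r$ and $\ns\Delta\le\sigma/4$. Then $X$ has rank $r$, and in the singular bases of $\Xs$ we have $\Delta_{22}=\Delta_{21}(\Sigma_\star+\Delta_{11})^{-1}\Delta_{12}$. Hence $\|\Delta\|\le2N(\Delta)$.

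Put $a=\ns\Delta$ and $b=\delta_0\nf\Delta$, and assume $a+b\le\sigma/100$. Let $P,Q$ project onto the column and row spaces of $X$. Put $G=\cH\Delta$ and $M=-\Delta-G$. Lemma~\ref{lem:rip} gives $\nf{PG},\nf{GQ}\le b$. Also $\ns{X^+}\le2/\sigma$, and
\[
\ns{P-P_\star}=\ns{(I-P)P_\star}=\ns{(I-P)\Delta\Xs^+}\le a/\sigma,
\]
with the same bound for $Q-Q_\star$. By \eqref{eq:prod}, the next error is
\[
\Delta'=\Delta-\mu P\Delta-\mu\Delta Q-\mu PG-\mu GQ+\mu^2(MQ)X^+(PM).
\]
In particular $\ns{\Delta'}\le3(a+b)\le\sigma/4$. Moreover, in either norm,
\[
\|\Delta'-(\Delta-\mu P_\star\Delta-\mu\Delta Q_\star)\|\le\mu\,(0.03\|\Delta\|+2.01\,b).
\]
The linear map in parentheses multiplies the three blocks in $N$ by $1-2\mu$, $\nu$ and $\nu$. Consequently
\[
N(\Delta')\le(1-0.8\mu)N(\Delta)+14\mu\delta_0N_{\mathrm F}(\Delta).
\]
If $\delta_0\le1/50$, it follows that $\Phi=\max\{N_2,50\delta_0N_{\mathrm F}\}$ satisfies $\Phi(\Delta')\le(1-\mu/2)\Phi(\Delta)$. Since $a+b\le3\Phi$, the theorem follows by induction once $\ns{\Delta_0}\le\sigma/4$ and $\Phi(\Delta_0)\le\sigma/300$.

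As $X_0$ is a best rank-$r$ approximation of $\Xs+\cH\Xs$, we have $\ns{\Delta_0}\le2\delta_0\kappa\sigma$ and $\nf{\Delta_0}\le\sqrt{2r}\,\ns{\Delta_0}$. Therefore
\[
\Phi(\Delta_0)\le\sigma\max\{6\delta_0\kappa,\ 300\sqrt{2r}\,\delta_0^2\kappa\}.
\]
Since $\delta_0=C_\psi\sqrt{nr/m}$, all the required bounds hold under the assumption on $m$.
\end{proof}

\section{Discussions}\label{sec:disc}
Over isotropic sub-Gaussian designs, spectrally initialized ScaledGD needs order $nr\kappa^2+nr^{3/2}\kappa$ measurements. The sample size of Li and Huang therefore extends to this class exactly when $\kappa\gtrsim\sqrt r$. Our lower bound is a worst-case statement: the design depends on the target, on $m$ and on $\mu$, and we have not tried to obtain practical constants. Three questions remain.
\begin{itemize}
\item\textbf{Independent entries.} The bias in Lemma~\ref{lem:bias}(iii) arises because $\nf{\cP_\cB A}^2$ fluctuates on the scale of its mean. This cannot happen for independent sub-Gaussian entries. Our results give no lower bound for such designs, and in particular they do not decide whether $\kappa^2$ is needed for Gaussian measurements.
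\item\textbf{Other algorithms.} In our example $\ns{X_0-\Xs}\to0$, whereas $\cH(X_0-\Xs)$ contains a block converging to $-\chi K$. The trajectory estimate behind the virtual sequence method thus fails at the spectral initializer itself. The trap uses the specific form \eqref{eq:prod}, and other methods may recover from the perturbation.
\item\textbf{Nondegenerate mixtures.} Permanent failure uses the exact invariance of the spaces $\cV_J$. It would be interesting to know how long the trap lasts when a small Gaussian matrix is added to each $A_i$.
\end{itemize}

\appendix
\section{Proofs of supporting lemmas in Section~\ref{sec:proof}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:bias}}\label{pf:bias}
The scalars $h,h'$ have mean $1$ and variance $O(1/m)$, so \eqref{eq:scales} gives the claim about them.

For the other claims it is enough to treat one real $\gamma$ at a time. Indeed, all the matrices and operators in the lemma have entries in the span of the functions $\gamma^a(1-\gamma^2)^{b/2}$ with $a+b\le4$. A function in this finite-dimensional space that vanishes on $[-1/2,1/2]$ is zero. Hence there are finitely many fixed nodes $\gamma_i\in[-1/2,1/2]$ and fixed functions $\varphi_i$ in the space such that $g=\sum_ig(\gamma_i)\varphi_i$ for every member $g$. A norm bound at the nodes thus extends to the complex disc, at the cost of an absolute factor. Now fix a real $\gamma$.

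\smallskip\noindent\textbf{Proof of (i).} The projections of the $A_i$ onto $\cV_3$ are isotropic and sub-Gaussian in a space of dimension $8+s^2+s\ell\le3s\ell=o(m)$. Apply Lemma~\ref{lem:rm}(i).

\smallskip\noindent\textbf{Proof of (ii).} Let $\cC_0$ be the orthogonal complement of $\hY$ in $\cC$, that is, the traceless $s\times s$ matrices. Consider any orthogonal map of $\cV_3$ that preserves $\cB$ and $\cC_0$ and fixes $\cS\oplus\R\hY$ pointwise. It commutes with $\cT_\pm$, $\cP_\cB$ and $\cP_\cC$. It therefore preserves the law of $Z$, where $Z$ is either $\cH\hY$ or $\cH\cP\cH\hY$.

So the components of $Z$ in $\cB$ and $\cC_0$ have uniformly distributed directions. These directions can be represented by normalizing a Gaussian $\ell\times s$ matrix and the traceless part of a Gaussian $s\times s$ matrix. By Lemma~\ref{lem:rm}(ii) and $\ell\ge s$, both have operator norm at most $C/\sqrt s$ with probability $1-o(1)$. Since also $\ns\hY=1/\sqrt s$, we get $\ns{Z^Y}\le C\nf Z/\sqrt s$. Now use (i).

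\smallskip\noindent\textbf{Proof of (iii).} The space $\cS$ has dimension $8$, so it suffices to test against a fixed unit matrix $Z\in\cS$. The variable $\ip{Z,\cH\hY}$ is centered with variance $O(1/m)$. This gives the first claim.

For the other two, note that $\cP Z=0$ and put
\[
U_i=\ip{A_i,Z}\cP A_i,\qquad V_i=\ip{A_i,\hY}\cP A_i-\cP\hY .
\]
These pairs are centered and independent for different $i$, and
\[
\ip{Z,\cH\cP\cH\hY}=\frac1{m^2}\sum_{i,i'}\ip{U_i,V_{i'}}.
\]
Gaussian moment bounds give $\E\nf{U_i}^4,\E\nf{V_i}^4\le C(s\ell)^2$, and $\E\ip{W,V_i}^2\le C\nf W^2$ for fixed $W$. The terms with $i\ne i'$ therefore contribute mean zero and variance at most $Cs\ell/m^2$. The terms with $i=i'$ contribute variance at most $C(s\ell)^2/m^3$. Both variances are $o(\delta^4)$.

It remains to compute the mean. With $\Sigma_\pm=\cI\pm\cQ$, Wick's formula gives
\begin{align*}
\frac1m\E\big[\nf{\cP A}^2\ip{A,Z}\ip{A,\hY}\big]
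&=\frac2m\sum_\pm\Big(\tr(\cP\Sigma_\pm)\ip{Z,\Sigma_\pm\hY}+2\ip{\Sigma_\pm Z,\cP\Sigma_\pm\hY}\Big)\\
&=\frac{4\gamma}m\tr(\cP\cQ)\ip{Z,\hK}.
\end{align*}
Here $\ip{Z,\Sigma_\pm\hY}=\pm\gamma\ip{Z,\hK}$, and the terms $\ip{\Sigma_\pm Z,\cP\Sigma_\pm\hY}=\pm\gamma\ip{Z,\hK}\ip{\hY,\cP\hY}$ cancel in the sum. Finally, $\tr(\cP_\cC\cQ)=0$ and $\tr(\cP_\cB\cQ)=-s\ell/2$. Chebyshev's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:finite}}\label{pf:finite}
In this proof the $O(\cdot)$ and $o(\cdot)$ terms may depend on $K$, $\tau$ and the compact set. We show by induction on $t\le\tau$ that
\begin{equation}\label{eq:ind}
(u_t,v_t)=(\bar u_t,\bar v_t)+o(1),\qquad\ns{\Delta_t}=o(\kappa),\qquad\nf{\Delta_t-\cL^t\Delta_0}=o(1/\delta).
\end{equation}
This holds at $t=0$. Since $\Delta_0=F(\cH\hY)^Y$, Lemma~\ref{lem:bias}(i) also gives
\begin{equation}\label{eq:D0}
\delta\nf{\Delta_0}\le C\delta^2F\le C\nf K .
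\end{equation}
Assume \eqref{eq:ind} at a time $t<\tau$. By Lemma~\ref{lem:bias}(i), with an error that is $o(1)$ in Frobenius norm,
\[
G_t=\cH\cL^t\Delta_0+o(1)=F\nu^t\,\cH\cP_\cB\cH\hY+F(1-2\mu)^t\,\cH\cP_\cC\cH\hY+o(1).
\]
Lemma~\ref{lem:bias} and $\delta^2F\to2\nf K$ now give
\[
G_t^S=-\nu^t\chi K+o(1),\qquad\ns{G_t^Y}=o(1),\qquad\nf{G_t^Y}=O(1).
\]
Thus $M_t^S=T_t-\bar S_t+o(1)$. The denominators in \eqref{eq:model} are bounded away from zero by compactness, so the first part of \eqref{eq:ind} holds at time $t+1$. The other two parts follow from \eqref{eq:tall}, since $\nf{\Delta_t}=O(1/\delta)$ and $\delta\to0$.

The stated bounds follow from \eqref{eq:ind} and \eqref{eq:D0}. The iterates are holomorphic because no denominator in \eqref{eq:block} vanishes.\qed

\subsection{Proof of Lemma~\ref{lem:flip}}\label{pf:flip}
We omit the bars. All limits are as $j\to\infty$, uniformly in $|\zeta|\le1$; note that $\chi\to1$. Put
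\[
g_\star=\sqrt\nu-\nu,\qquad N=j^2/2-j,\qquad\tau=N+j+1,\qquad\Lambda=\mu g_\star\nu^{-N-3/2},
\]
and define $K=K_j$ by
\[
\mu K=\begin{pmatrix}0&50&c_1\Lambda^{-3/2}\\1&-150-2/\nu&0\\c_2\Lambda^{-3/2}&0&\Lambda\end{pmatrix}.
\]
The constants $c_1,c_2>0$ are chosen below. Clearly $\nu^\tau\nf K\le C\nu^j\to0$. In three steps, the upper left $2\times2$ block will give opposite signs to the first coordinates of $u_t$ and $v_t$. The third coordinates then dominate until the perturbation has decayed.

\smallskip\noindent\textbf{The first three steps.} Write $u_t=(a_t,p_t,x_t)$ and $v_t=(b_t,q_t,z_t)$. From \eqref{eq:model},
\[
x_1\sim c_2\Lambda^{-3/2},\quad z_1\sim c_1\Lambda^{-3/2},\quad x_2\sim\frac{\nu c_1}{2501}\Lambda^{-1/2},\quad z_2\sim\frac{\nu c_2}2\Lambda^{-1/2}.
\]
Up to time $3$, the first two coordinates therefore converge to those of the $2\times2$ recursion with $\chi=1$. In this paragraph we use the same letters for the limits. We have $(a_1,p_1)=(1,1)$ and $(b_1,q_1)=(1,50)$, and then
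\[
a_2=\nu+\frac{\mu+2500\nu}{2501}\in[1,2],\qquad b_2=\nu+\tfrac12\in[1,\tfrac32],\qquad q_2=-1 .
\]
Since $\nu\ge1/2$,
\[
a_3=\nu a_2+\frac{\mu b_2-50\nu^2}{b_2^2+1}<0,\qquad
b_3=\nu b_2+\frac{\mu a_2+\nu^2p_2}{a_2^2+p_2^2}\ge\nu-\frac{\nu^2}2>0 .
\]
Moreover $x_3\sim x_\star\Lambda^{1/2}$ and $z_3\sim z_\star\Lambda^{1/2}$, where
\[
x_\star=\frac{\nu^3c_2}{2(b_2^2+1)},\qquad z_\star=\frac{\nu^3c_1}{2501(a_2^2+p_2^2)}.
\]
We choose $c_1,c_2>0$ so that
\begin{equation}\label{eq:tune}
\frac{\nu^3}{x_\star z_\star}=g_\star,\qquad-\frac{a_3}{x_\star}=\frac{b_3}{z_\star}=:\alpha_\star>0 .
\end{equation}

\smallskip\noindent\textbf{Linearization.} For $t\ge3$, write $u_t=x_t\tilde u_t$ and $v_t=z_t\tilde v_t$, with $\tilde u_t=(\alpha_t,\alpha_t',1)$ and $\tilde v_t=(\beta_t,\beta_t',1)$. Put
\[
w_t=(\alpha_t,\beta_t,\alpha_t',\beta_t'),\qquad g_t=\frac{\chi\Lambda\nu^t}{x_tz_t},\qquad k_t=\nu^{N+1/2-t}.
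\]
By \eqref{eq:tune}, $g_3\to g_\star$, $|w_3|\le C\Lambda^{-1/2}$ and $\Lambda^{1/2}(\alpha_3,\beta_3)\to\alpha_\star(-1,1)$. The recursion becomes
\[
\frac{u_{t+1}}{x_t}=\nu\tilde u_t+\frac{g_t}{\tilde v_t^\top\tilde v_t}\Big(\frac{\nu k_t}{\chi g_\star}E_{11}+\frac{\mu K}\Lambda\Big)\tilde v_t,
\]
and symmetrically for $v_{t+1}/z_t$. Suppose $|w_t|$ and $|g_t-g_\star|$ are small. Then the step is defined, and both $x_{t+1}/x_t$ and $z_{t+1}/z_t$ equal $\nu+g_t+O(|w_t|^2+\Lambda^{-1})$. Since $\nu+g_\star=\sqrt\nu$, we obtain
\begin{align}
g_{t+1}&=\frac{\nu g_t}{(\nu+g_t)^2}+O(|w_t|^2+\Lambda^{-1}),\label{eq:g}\\
|w_{t+1}-D_tw_t|&\le C\big(|g_t-g_\star|+|w_t|^2+\Lambda^{-1}\big)(1+k_t)|w_t|+C\Lambda^{-5/2},\label{eq:w}
\end{align}
where
\[
D_t(\alpha,\beta,\alpha',\beta')=\sqrt\nu\,\big(\alpha+k_t\beta/\chi,\ \beta+k_t\alpha/\chi,\ \alpha',\ \beta'\big).
\]

\smallskip\noindent\textbf{Controlling the errors.} Let $P_t=\Lambda^{-1/2}\prod_{i=3}^{t-1}\sqrt\nu(1+k_i)$. Then
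\[
P_t\asymp\nu^{(N+t)/2}\quad(3\le t\le N+1),\qquad P_{N+1+i}\asymp\nu^{N+(i-i^2)/2}\quad(0\le i\le j).
\]
By the choice of $N$,
\begin{equation}\label{eq:P}
c\Lambda^{-1}\le P_t\le C\nu^{j/2}\quad(3\le t<\tau),\qquad P_\tau\asymp\nu^{-j/2}.
\end{equation}
We have $|\chi|^{-1}\le1+2/j$ and $\sum_{t<\tau}\min\{k_t,1\}\le j+C$. Hence
\begin{equation}\label{eq:Dprod}
\ns{D_{t-1}\cdots D_i}\le CP_t/P_i\qquad(3\le i\le t\le\tau).
\end{equation}
Choose $C_0$, depending only on $\mu$, so that $|D_{t-1}\cdots D_3w_3|\le C_0P_t/2$ for $3\le t\le\tau$.

Let $t\le\tau$, and suppose that $|w_i|\le C_0P_i$ for $3\le i<t$. The map $g\mapsto\nu g/(\nu+g)^2$ fixes $g_\star$, with derivative $2\sqrt\nu-1\in(0,1)$. By \eqref{eq:g}, \eqref{eq:P} and $\tau\le j^2$, the $g_i$ stay near $g_\star$ and
\[
\sum_{i=3}^t|g_i-g_\star|\le C|g_3-g_\star|+Cj^2\nu^j=o(1).
\]
Summing \eqref{eq:w} with the help of \eqref{eq:Dprod} gives
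\[
|w_t-D_{t-1}\cdots D_3w_3|\le CP_t\sum_{i=3}^{t-1}\big(|g_i-g_\star|+\nu^j+\Lambda^{-1}\big)=o(P_t).
\]
Thus $|w_t|\le C_0P_t$ for large $j$. By induction, the recursion is defined and these estimates hold up to $t=\tau$.

\smallskip\noindent\textbf{The limit.} The vector $(-1,1,0,0)$ is an eigenvector of $D_t$ with eigenvalue $\sqrt\nu(1-k_t/\chi)$. Let $\Theta=\prod_{i\ge1}(1-\nu^{i-1/2})>0$. Since $j$ is even and $\chi^j=e^\zeta$,
\[
\prod_{t=3}^{\tau-1}\Big(1-\frac{k_t}\chi\Big)
=e^{-\zeta}\nu^{-j^2/2}\prod_{i=1}^{N-2}\Big(1-\frac{\nu^{i-1/2}}\chi\Big)\prod_{i=1}^j\big(1-\chi\nu^{i-1/2}\big)
=e^{-\zeta}\nu^{-j^2/2}(\Theta^2+o(1)).
\]
The last two coordinates of $D_{\tau-1}\cdots D_3w_3$ tend to zero. It follows that, for a constant $c_3>0$,
\[
\nu^{j/2}\tilde u_\tau\to-c_3e^{-\zeta}e_1,\qquad\nu^{j/2}\tilde v_\tau\to c_3e^{-\zeta}e_1 .
\]
Finally, $x_\tau z_\tau=\chi\Lambda\nu^\tau/g_\tau\sim\mu\nu^{j-1/2}$. The lemma follows with $\xi_\star^2=\mu\nu^{-1/2}c_3^2$.\qed

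\subsection{Proof of Lemma~\ref{lem:trap}}\label{pf:trap}
We count time from the given state. We will match most orbits of a circle map with parameters $z$ whose iterates follow them, and show that this matching almost preserves length.

\smallskip\noindent\textbf{The circle map.} Put $\mu_h=\mu h\in[\mu/2,3/4]$, $\nu_h=1-\mu_h$ and $\phi(\xi)=\nu_h\xi-\mu_h/\xi$. Let $B:\R\to\R$ be a continuous function with $\tan B(\vartheta)=\phi(\tan\vartheta)$. The identity $1+\phi(\xi)^2=(1+\xi^2)(\nu_h^2\xi^2+\mu_h^2)/\xi^2$ gives
\[
B'(\vartheta)=\frac{\nu_h\sin^2\vartheta+\mu_h\cos^2\vartheta}{\nu_h^2\sin^2\vartheta+\mu_h^2\cos^2\vartheta}\ge\lambda>1,
\]
where $\lambda$ depends only on $\mu$. The formula also shows that $B$ extends holomorphically to a strip $|\operatorname{Im}\theta|\le c$, on which $|B'|,|B''|\le C$.

The two preimages of a point under $\phi$ have the form $\xi$ and $-\mu_h/(\nu_h\xi)$. The corresponding values of $1/B'$ are
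\[
\frac{\nu_h^2\xi^2+\mu_h^2}{\nu_h\xi^2+\mu_h}\qquad\text{and}\qquad\frac{\mu_h\nu_h(1+\xi^2)}{\nu_h\xi^2+\mu_h}.
\]
They sum to $1$. Hence $B$ preserves Lebesgue measure on $\R/\pi\mathbb Z$.

\smallskip\noindent\textbf{One step of the iteration.} For real $\vartheta$ put
\[
W(\vartheta)=|\tan\vartheta|+|\cot\vartheta|+|\tan B(\vartheta)|+|\cot B(\vartheta)|.
\]
Suppose $W=W(\vartheta)$ is finite. Consider a complex state with $\xi=\tan\theta$, $|\theta-\vartheta|\le c/W$ and $W^2d\le\eta$. We claim that the next state is defined, and can be written with $\xi'=\tan\theta'$ so that
\begin{equation}\label{eq:step}
|\theta'-B(\theta)|\le CW^4d^2,\qquad d'\le\nu(1+C_1\eta W^2)\,d .
\end{equation}
Here $C_1\ge1$ depends only on $\mu$.

If $c$ is small, then $|\xi|$ and $|\phi(\xi)|$ lie in $[1/(2W),2W]$. In particular $|p|,|q|\le|\xi|/2$ and $\nf{S^\circ}\le CWd$. Lemma~\ref{lem:bias}(i), $\delta\le\eta$ and \eqref{eq:d} give $\nf G\le C\eta Wd$. By \eqref{eq:block}, the first coordinate of $u'$ is
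\[
a=\xi-\mu\,\frac{h\xi(1+\xi^2)+\xi q^\top q+(G^Sv)_1}{\xi^2+q^\top q}=\phi(\xi)+O(W^3d^2).
\]
We used $|(G^Sv)_1|\le\nf G|q|$, which holds because $G^S_{11}=0$. The other two coordinates of $u'$ are
\[
\nu p-\mu\frac{(G^Sv)_{2,3}}{v^\top v}=\nu p+O(\eta W^2d).
\]
In the same way, $v'$ has first coordinate $b=-\phi(\xi)+O(W^3d^2)$ and other coordinates $\nu q+O(\eta W^2d)$.

Multiply $u'$, and divide $v'$, by the principal root $\sqrt{-b/a}=1+O(W^4d^2)$. This restores the normalization, with $\xi'=(1+\omega)\phi(\xi)$ and $\omega=O(W^4d^2)$. Then $\xi'=\tan\theta'$ for
\begin{equation}\label{eq:lift}
\theta':=B(\theta)+\arctan\frac{\omega\sin B(\theta)\cos B(\theta)}{1+\omega\sin^2B(\theta)} .
\end{equation}
This proves the first part of \eqref{eq:step}. By \eqref{eq:tall}, $\|\Delta'\|\le(\nu+Cd)\|\Delta\|+C\eta Wd$ in both norms. Adding the four terms of \eqref{eq:d}, and using $\kappa\ge1$ and $\delta\le\eta$, proves the second part. The formulas for the new state, including \eqref{eq:lift}, are holomorphic, real on real data, and independent of $\vartheta$.

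\smallskip\noindent\textbf{Good orbits.} Write $\vartheta_t=B^t(\vartheta)$, and call $\vartheta\in\R$ \emph{good} if
\begin{equation}\label{eq:good}
\prod_{i=0}^t\big(1+C_1\eta W(\vartheta_i)^2\big)\le\nu^{-(t+1)/4}\qquad\text{for all }t\ge0 .
\end{equation}
Since $B$ preserves measure, $\{W>x\}$ has measure at most $C/x$ in each period. Therefore $\int_0^\pi\log(1+C_1\eta W^2)\le C\sqrt\eta$. By Lemma~\ref{lem:max}, the points that are not good have measure at most $C\sqrt\eta$ in each period.

Put $\rho_t=\eta\nu^{t/2}$, and let $D_t$ be the open disc of radius $\rho_t$ about $\vartheta_t$. Let $\mathcal G$ be the set of good $\vartheta$ with $D_0\subset\Omega$. Its measure is at least that of $\Omega\cap\R$ minus $C\sqrt\eta$. Fix $\vartheta\in\mathcal G$. Starting from $\theta_0(z)=z$, define
\[
U_0=D_0,\qquad U_{t+1}=\{z\in U_t:\theta_{t+1}(z)\in D_{t+1}\}.
\]
We claim that on $U_t$ the state at time $t+1$ is defined and holomorphic, and
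\begin{equation}\label{eq:tube}
d_t\le\eta^3\nu^{3t/4},\qquad|\theta_{t+1}-B(\theta_t)|\le\rho_t^2 .
\end{equation}
Indeed, the first bound follows from \eqref{eq:good} and from \eqref{eq:step} at the earlier times. Also $W(\vartheta_t)^2\le2\eta^{-1}\nu^{-t/4}$ by \eqref{eq:good}. Hence $\rho_tW(\vartheta_t)\le\sqrt{2\eta}$ and $W(\vartheta_t)^2d_t\le2\eta\rho_t$. For small $\eta$, \eqref{eq:step} applies at time $t$ and gives the second bound.

\smallskip\noindent\textbf{Each good orbit is followed by a real parameter.} We show by induction that $\theta_t:U_t\to D_t$ is biholomorphic. Given this at time $t$, put $B_t=\theta_{t+1}\circ\theta_t^{-1}$ on $D_t$. By \eqref{eq:tube},
\begin{equation}\label{eq:affine}
\big|B_t(\theta)-\vartheta_{t+1}-B'(\vartheta_t)(\theta-\vartheta_t)\big|\le C\rho_t^2\qquad(\theta\in D_t).
\end{equation}
Let $w\in D_{t+1}$. On any circle about $\vartheta_t$ with radius in $[\lambda^{-1/2}\rho_t,\rho_t)$,
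\[
|\vartheta_{t+1}+B'(\vartheta_t)(\theta-\vartheta_t)-w|\ge(\lambda^{1/2}-1)\rho_t>C\rho_t^2 .
\]
By Rouch\'e's theorem, $B_t(\theta)=w$ has exactly one solution in $D_t$. It is simple and lies within $\lambda^{-1/2}\rho_t$ of $\vartheta_t$. This completes the induction, and shows that $U_{t+1}$ is relatively compact in $U_t$.

The sets $U_t$ and maps $\theta_t$ are symmetric under conjugation, so $\theta_t^{-1}(\vartheta_t)$ is real. A limit point $z(\vartheta)$ of these numbers is real and belongs to every $U_t$. For this parameter all iterates are defined, and $(S_t)_{11}=-\tan^2\theta_t<0$ for all $t$.

The errors $\epsilon_t=|\theta_t(z(\vartheta))-\vartheta_t|$ are bounded, and $\epsilon_{t+1}\ge\lambda\epsilon_t-\rho_t^2$ by \eqref{eq:tube}. Iterating this inequality gives
\begin{equation}\label{eq:shadow}
\epsilon_t\le\sum_{i\ge t}\lambda^{-(i-t+1)}\rho_i^2\le C\rho_t^2 .
\end{equation}

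\smallskip\noindent\textbf{The measure of these parameters.} Take distinct $\vartheta,\tilde\vartheta\in\mathcal G$, and write $z=z(\vartheta)$ and $\tilde z=z(\tilde\vartheta)$. Let $t\ge0$ be the first time with $|\vartheta_t-\tilde\vartheta_t|>\rho_t/4$. It exists because $B'\ge\lambda$. By \eqref{eq:shadow},
\[
|\theta_t(z)-\theta_t(\tilde z)|=(1+O(\rho_t))\,|\vartheta_t-\tilde\vartheta_t| .
\]
For $i<t$, the points $\tilde\vartheta_i$, $\theta_i(z)$ and $\theta_i(\tilde z)$ all lie within $\rho_i/2$ of $\vartheta_i$. In particular, $\tilde z$ belongs to the set $U_i$ constructed from $\vartheta$. On that smaller disc, \eqref{eq:affine} and Cauchy's estimate show that both $B_i'$ and $B'$ equal $(1+O(\rho_i))B'(\vartheta_i)$. So step $i$ multiplies $|\theta_i(z)-\theta_i(\tilde z)|$ and $|\vartheta_i-\tilde\vartheta_i|$ by the same factor, up to $1+O(\rho_i)$. Since $\sum_i\rho_i\le C\eta$,
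\[
|z-\tilde z|=(1+O(\eta))\,|\vartheta-\tilde\vartheta| .
\]
Thus $\vartheta\mapsto z(\vartheta)$ is bi-Lipschitz, and its image has measure at least $1-C\eta$ times that of $\mathcal G$. The image therefore covers $\Omega\cap\R$ up to a set of measure $C\sqrt\eta$.\qed

\section{Auxiliary Lemmas}\label{app:B}

\begin{lemma}[{\cite[Theorem 4.6.1]{HDP}, \cite[Theorem II.13]{DS}}]\label{lem:rm}\leavevmode
\begin{itemize}
\item[(i)] Let $a_1,\dots,a_m$ be independent isotropic $\psi$-sub-Gaussian vectors in $\R^D$, with $D\le m$. With probability at least $1-2e^{-D}$, we have $\ns{\frac1m\sum_ia_ia_i^\top-I}\le C_\psi\sqrt{D/m}$.
\item[(ii)] Let $p\ge q$ and $x\ge0$. With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $p\times q$ matrix lie in $[\sqrt p-\sqrt q-x,\ \sqrt p+\sqrt q+x]$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:rip}
Let the design be isotropic and $\psi$-sub-Gaussian, let $m\ge nr$, and fix $\Xs$ of rank $r$. Put $\delta_0=C_\psi\sqrt{nr/m}$, with $C_\psi$ large enough. With probability at least $1-2e^{-n}$,
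\[
\ns{\cH\Xs}\le\delta_0\ns\Xs\qquad\text{and}\qquad|\ip{\cH Z,Z'}|\le\delta_0\nf Z\nf{Z'}
\]
for all $Z,Z'$ of rank at most $2r$.
\end{lemma}
\begin{proof}
This is the standard net argument of \cite{CP}. For fixed $Z,Z'$ of unit Frobenius norm, $\ip{\cH Z,Z'}$ is an average of independent centered sub-exponential variables. By Bernstein's inequality, its modulus is at most $C_\psi(\sqrt{x/m}+x/m)$ with probability at least $1-2e^{-x}$. The unit matrices of rank at most $k$ have a $\frac1{10}$-net of size $e^{Cnk}$ \cite[Lemma 3.1]{CP}. A difference of two such matrices is a sum of two orthogonal matrices of rank at most $k$. Hence the supremum of a linear or bilinear form over them is at most twice its maximum over the net. For the second bound, take a union bound over pairs of net points with $k=2r$ and $x=Cnr$. For the first, fix $Z=\Xs/\nf\Xs$, take $k=1$ and $x=Cn$, and use $\nf\Xs\le\sqrt r\ns\Xs$.
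\end{proof}

\begin{lemma}[Maximal ergodic inequality {\cite[Theorem 2.24]{EW}}]\label{lem:max}
Let $B$ preserve a finite measure $\mathfrak m$, and let $f\ge0$ be integrable. For every $\alpha>0$,
\[
\mathfrak m\Big\{\sup_{t\ge0}\frac1{t+1}\sum_{i=0}^tf\circ B^i>\alpha\Big\}\le\frac1\alpha\int f\,d\mathfrak m .
\]
\end{lemma}

\end{document}
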